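\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{Learning Choice Overload in the\\ Generalized Markov Chain Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a seller adds a product and another product sells less, customers may have switched to the new product, or they may have found it harder to decide. The Generalized Markov chain model of Goutam, Goyal and Soret describes both effects, substitution and \emph{choice overload}, but sales records confound them. We show that the model can nevertheless be learned, for transition matrices of any rank and overload of any strength. If there are $n$ products and each transition leads to the no-purchase option with probability at least $\delta$, then $\tilde O(\poly(n,1/\delta)/\epsilon^2)$ customers suffice to predict demand within $\epsilon$ on all $2^n$ assortments. A seller who does not know the parameters can achieve regret $\tilde O(\poly(n,1/\delta)\sqrt T)$ against the optimal assortment. Both rates are optimal in $\epsilon$ and $T$ up to logarithms. The main step is a structure theorem: sales from assortments of at most three products confine the overload parameters of each product to polynomially many rational surfaces, which makes the rest of the problem linear. We also prove exponential lower bounds when the exit condition, the access to small assortments, or the form of the stopping function is given up.

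\vspace{2mm}
\textit{Key words}: assortment optimization, choice overload, Markov chain, sample complexity, regret
\end{abstract}

\section{Introduction}\label{sec_intro}

A retailer or an online platform has to decide which products to display, and it usually has to do so knowing only what past customers bought. Let $N=\{1,\dots,n\}$ be the products, with prices $p_i\in[0,1]$, and let $\pi(i,S)$ be the probability that a customer who is shown $S\subseteq N$ buys $i$. Given a family $\mathcal F$ of feasible assortments, the seller would like to solve
\[
\max_{S\in\mathcal F}R(S),\qquad R(S)=\sum_{i\in S}p_i\,\pi(i,S).
\]
There are too many assortments to try them all. A choice model is useful to this seller only if sales from a few assortments determine the demand for the others.

For random utility models, much is known about this question. Under the Multinomial Logit model, regret of order $\sqrt T$ over $T$ customers is achievable up to logarithms \cite{AAGZ}. The Markov chain model is identified by assortments of sizes $n-1$ and $n$ \cite{BGG}, or of sizes two and three \cite{GH}, under nondegeneracy conditions. It can be fitted by expectation-maximization \cite{ST}, and explore-then-commit policies with regret of order $T^{2/3}$ are given in \cite{GL,LLHS}.

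However, in a random utility model a larger assortment never lowers the probability of a purchase, while experiments show that it can \cite{IL}. Models that allow for this choice overload are studied in \cite{WS,BST}, among others. Goutam, Goyal and Soret \cite{GGS} build it into the Markov chain model. In their \emph{Generalized Markov chain model}, a customer who reaches an offered product buys it with a probability that decays exponentially in the weight of similar products on display. They set out two tasks, learning the model and optimizing over it. For the second they give approximation schemes when the transition matrix has constant rank. For the first they give a local likelihood method for rank one. We know of no bound on the data needed to predict demand, or to find a good assortment, once overload is present.

The obstacle is that overload and substitution act on the same numbers. Offering $j$ lowers the sales of $i$ by intercepting customers on their way to $i$, and also by making those who reach $i$ less likely to buy. The first effect is additive, and the identities used in \cite{BGG,GH} rely on this. The second is multiplicative, and on its own it could be handled by taking logarithms, as in logit models of context effects \cite{SPU}. When both are present, neither method applies.

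\subsection{Our Contributions}

We show that the Generalized Markov chain model can be learned from polynomially many customers. The seller chooses assortments and sees only what each customer buys. Our one assumption is that every product has a transition of probability at least $\delta$ to the no-purchase option. We assume nothing about the rank of the chain, the arrival probabilities or identifiability. The strength $\alpha$ of overload is unknown and does not appear in the bounds.

\head{Learning All Choice Probabilities.} We give an algorithm that predicts demand within $\epsilon$ on every assortment in an arbitrary sequence, in polynomial time per assortment. It uses $\tilde O(\poly(n,1/\delta)/\epsilon^2)$ customers in total, however long the sequence is (Theorem \ref{thm_main}). In particular, this many customers determine the demand for all $2^n$ assortments.

\head{Assortment Optimization with Unknown Parameters.} If assortments of at most three products are feasible, there is a policy with regret $\tilde O(\poly(n,1/\delta)\sqrt T)$ against the best feasible assortment (Theorem \ref{thm_regret}). The constraints are otherwise arbitrary.

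\head{Separating Overload from Substitution.} For a fixed product $i$, the assortment $\{i,j\}$ leaves one unknown, namely how much of the effect of $j$ on $i$ is substitution. Each triple $\{i,j,k\}$ gives a bilinear equation between two of these unknowns. Such a system need not have a unique solution. We prove that all its approximate solutions lie near $O(n^5)$ rational surfaces (Lemma \ref{lem_bilinear}). It follows that the stopping probability of $i$, as a function of the assortment, is close to a known linear space whose dimension is polynomial in $n$ and does not depend on the accuracy (Theorem \ref{thm_linear}). This is the main new step.

\head{Lower Bounds.} Without the exit condition, prediction can require $e^{\Omega(n)}$ customers even at rank two, and a polynomial dependence on $1/\delta$ is unavoidable. If only large assortments may be offered, regret can stay linear for exponentially long. Finally, prediction can require exponentially many customers if the exponential stopping function is replaced by another decreasing function (Theorem \ref{thm_lower}).

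\head{Scope.} Our polynomials have large degree, and we have not tried to reduce it. We predict demand and do not recover the parameters. The prediction algorithm is efficient, but the policy of Theorem \ref{thm_regret} enumerates $\mathcal F$. Assortment optimization is NP-hard in this model even with known parameters \cite{GGS}.

\head{Outline.} Section \ref{sec_model} describes the model and Section \ref{sec_balance} gives equations for its choice probabilities. Section \ref{sec_three} studies assortments of three products. The algorithms are in Section \ref{sec_alg} and the lower bounds in Section \ref{sec_lower}. We conclude in Section \ref{sec_concl}, and the longer proofs are collected in Section \ref{sec_proofs}.

\section{Generalized Markov Chain Model}\label{sec_model}

We recall the model of \cite{GGS}. Let $n\ge3$, let $0$ be the no-purchase option, and write $S_+=S\cup\{0\}$. The parameters are an arrival distribution $\lambda$ on $N_+$, transition probabilities $(\rho_{ij})_{i\in N,j\in N_+}$, and a number $\alpha\ge0$. Self-loops are allowed. When $S$ is offered, a customer starts at a state drawn from $\lambda$. At state $0$ they leave. At a state $i\in N$ they buy $i$ with probability
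\[
\mu(i,S)=\mathbf 1_{i\in S}\,\exp\Big(-\alpha\sum_{j\in S_+}\rho_{ij}\Big),
\]
and otherwise move to $j$ with probability $\rho_{ij}$. Customers are independent. We write $\pi(S)=(\pi(i,S))_{i\in N}$. This row vector lies in the set $X_S$ of nonnegative vectors that are supported on $S$ and have sum at most $1$.

\head{Exit probability.} We assume that $\rho_{i0}\ge\delta$ for all $i\in N$, where $\delta\in(0,1]$ is a known rational number. In the Generalized Multinomial Logit model of \cite{GGS}, $\delta$ is a lower bound on the no-purchase weight $v_0$.

\head{Product form.} Let $a_i=e^{-\alpha(\rho_{i0}+\rho_{ii})}$, $q_{ij}=e^{-\alpha\rho_{ij}}$ and $\omega=\min_k(1-a_k)$. Then, for $i\in S$,
\begin{equation}\label{eq_product}
\mu(i,S)=a_iQ_i(S),\qquad Q_i(S)=\prod_{j\in S\setminus\{i\}}q_{ij},\qquad 1-q_{ij}\le\omega/\delta .
\end{equation}
The inequality holds because $\omega\ge1-e^{-\alpha\delta}\ge\delta(1-e^{-\alpha})$. Our upper bounds use only \eqref{eq_product} and $a_i,q_{ij}\in(0,1]$. They therefore also hold when the factors $q_{ij}$ are unrelated to $\rho$, provided that $a_i\le1-\delta$ for all $i$.

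Throughout, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of the logarithms of $n$, $1/\delta$, $1/\epsilon$, $T$ and the inverse failure probability.

\section{Equations for the Choice Probabilities}\label{sec_balance}

Let $P=(\rho_{ij})_{i,j\in N}$ and $K=P+P^2+\cdots$. Let $z_i(S)$ be the expected number of visits to $i$ when $S$ is offered, and put $z_i=z_i(\emptyset)$ and $\beta_i=\pi(i,\{i\})$. The row sums of $I+K$ and the numbers $z_i$ are at most $1/\delta$.

\begin{lemma}\label{lem_balance}
Let $i\in S$ and $j\ne i$.
\begin{enumerate}[(a)]
\item $\pi(i,S)=a_iQ_i(S)z_i(S)$, and $z_i(S)=z_i-\sum_{k\in S}\pi(k,S)K_{ki}$.
\item $\pi(i,S)\le\beta_i$, and $a_iz_i=(1+a_iK_{ii})\beta_i\le\beta_i/\delta$.
\item $z_i(\{i,j\})\ge\delta^2\omega z_i$.
\item If $D$ is diagonal with entries in $[-\delta/4,1+\delta/4]$, then every row vector $u$ satisfies
\[
\tfrac14\|u\|_1\le\|u(I+KD)\|_1\le\tfrac2\delta\|u\|_1 .
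\]
\end{enumerate}
\end{lemma}

The proof is in Section \ref{pf_balance}. In part (a), $K_{ki}$ measures substitution and $Q_i$ measures overload. If $Q_i$ were known, as it is when $\alpha=0$, the equation would be linear in the unknowns $a_iz_i$ and $a_iK_{ki}$. The same would be true if $Q_i$ lay in a known linear space. But the possible functions $Q_i$ span a space of dimension $2^{n-1}$. We now show how to replace it by a space of polynomial dimension.

\section{Assortments of Three Products}\label{sec_three}

\subsection{A Bilinear Equation}

Fix a product $i$, write $\beta=\beta_i$ and $q_j=q_{ij}$, and suppose that $\beta>0$ and $\omega>0$. For distinct $j,k\ne i$, the following quantities are determined by sales:
\[
f_j=\frac{\pi(i,\{i,j\})}\beta,\quad f_{jk}=\frac{\pi(i,\{i,j,k\})}\beta,\quad
\kappa_j=\pi(j,\{i,j\}),\quad \kappa_{jk}=\pi(j,\{i,j,k\}).
\]
Let $t_{jk}=\kappa_{jk}/\kappa_j$, with $t_{jk}=0$ if $\kappa_j=0$. The unknowns are
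\[
B=a_iK_{ii},\qquad v_j=\frac{z_i(\{i,j\})}{z_i(\{i\})},\qquad \ell_j=\frac{a_iK_{ji}\kappa_j}{\beta}.
\]

\begin{lemma}\label{lem_triple}
We have $q_j=f_j/v_j$, $\kappa_{jk}=t_{jk}\kappa_j$, and
\begin{align}
\ell_j&=1+B(1-f_j)-v_j,\label{eq_pair}\\
f_{jk}v_jv_k&=f_jf_k\big[1+B(1-f_{jk})-t_{jk}\ell_j-t_{kj}\ell_k\big].\label{eq_triple}
\end{align}
The bracket lies in $[0,1/\delta]$, the numbers $f_j,f_{jk}$ lie in $[0,1]$, and
\[
1+B\le\frac1\delta,\qquad \delta^2\omega\le v_j\le\frac1\delta,\qquad t_{jk}\le\frac1{\delta^2\omega},\qquad
0\le\ell_j\le\frac{\kappa_j}{\delta\max(\kappa_j,\beta)}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem_balance}(c), $\kappa_{jk}\le\mu(j,\{i,j\})z_j\le\kappa_j/(\delta^2\omega)$, which gives both claims about $t_{jk}$. By parts (a) and (b), every $S\ni i$ satisfies
\[
\frac{\pi(i,S)}{\beta\,Q_i(S)}=\frac{z_i(S)}{z_i(\{i\})}
=1+B\Big(1-\frac{\pi(i,S)}\beta\Big)-\sum_{k\in S\setminus\{i\}}\frac{a_iK_{ki}\pi(k,S)}\beta ,
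\]
and this number lies between $0$ and $1+B\le1/\delta$. Taking $S=\{i,j\}$ gives $f_j=q_jv_j$ and \eqref{eq_pair}. Taking $S=\{i,j,k\}$ and multiplying by $f_jf_k$ gives \eqref{eq_triple}. The bounds on $f_j,f_{jk}$ come from part (b), and the lower bound on $v_j$ from part (c). Finally, $\ell_j\le1/\delta$ by \eqref{eq_pair}, and $\ell_j\le\kappa_j/(\delta\beta)$ by its definition.
\end{proof}

After substituting \eqref{eq_pair}, equation \eqref{eq_triple} is bilinear in $v_j$ and $v_k$, and $B$ enters only its constant term.

\subsection{Solutions of the Bilinear System}

Each equation describes a hyperbola, which may degenerate into a line or a pair of lines. A system of such equations can have exponentially many isolated solutions in general. Ours has an equation for \emph{every} pair of variables, and no such curve contains the four corners of an axis-parallel rectangle. As in Natarajan's counting lemma \cite{Nat}, this suggests that there are few solutions. We need a stable algebraic description of them.

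\begin{lemma}\label{lem_bilinear}
Let $1\le|J|\le n$, $0<\theta\le1/4$ and $M\ge1$. For each unordered pair $\{j,k\}\subseteq J$ let
\[
F_{jk}(b,y_j,y_k)=e_{jk}y_jy_k+u_{jk}y_j+u_{kj}y_k+c_{jk}+d_{jk}b,
\]
where $\max(|e_{jk}|,|u_{jk}|,|u_{kj}|)=1$, $|d_{jk}|\le M$, and all data are rational. One can compute a list of $O(nM^2\theta^{-6})$ vectors in $\mathbb Q^J$, in time polynomial in this bound and the input length, with the following properties.
\begin{enumerate}[(a)]
\item If $b\in[0,1]$ and $y\in[0,1]^J$ satisfy $|F_{jk}(b,y_j,y_k)|\le\theta^3$ for all pairs, then $\|y-\tilde y\|_\infty\le10\theta$ for some $\tilde y$ in the list.
\item The list splits into $O(n^5)$ groups. For each group there are bivariate polynomials $U_j,W_j$ of degree at most $2$ such that every member of the group equals $(U_j(b,t)/W_j(b,t))_{j\in J}$ at some point $(b,t)$ where no $W_j$ vanishes.
\end{enumerate}
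\end{lemma}

The proof, in Section \ref{pf_bilinear}, compares $y$ with a reference vector. Of any two coordinates in which they differ, one determines the other. A theorem of Landau on tournaments \cite{Lan} then gives one coordinate that determines all of these coordinates in two steps.

\subsection{Linearizing the Stopping Probabilities}

On a surface from Lemma \ref{lem_bilinear}, all the products $\prod_{j\in S\setminus\{i\}}q_j$ are rational functions of two variables, of degree $O(n)$ and with a common denominator. They therefore span a space of dimension $O(n^2)$. Adding a Taylor expansion of fixed order around the surfaces gives the following theorem.

\begin{theorem}\label{thm_linear}
Let $\eta,\xi\in(0,1/2]$. Offer each assortment of at most three products to $O\big((n/\delta^4)^{24}\eta^{-1}\log(n/\xi)\big)$ customers. From the sales one can construct maps $\psi_i:2^N\to[0,3]^L$, for $i\in N$, with $L\le(n/(\delta\eta))^{O(1)}$ and $\psi_i(S)=0$ for $S\not\ni i$, such that the following hold.
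\begin{enumerate}[(a)]
\item Whatever the sales are, for each $i$ the vectors $\psi_i(S)$ span a space of dimension $O(n^{30})$.
\item With probability at least $1-\xi$, for each $i$ there is a vector $\chi_i$ with $\|\chi_i\|_1\le2$ such that $\tilde Q_i(S)=\langle\chi_i,\psi_i(S)\rangle$ satisfies, for all $S\ni i$,
\[
-\delta/4\le\tilde Q_i(S)\le1+\delta/4,\qquad \beta_i\,|\tilde Q_i(S)-Q_i(S)|\le\eta .
\]
\end{enumerate}
The maps are constructed and evaluated in time $\poly(n,1/\delta,1/\eta,\log(1/\xi))$.
\end{theorem}

The proof is in Section \ref{pf_linear}. Note that the number of customers grows like $1/\eta$ and not $1/\eta^2$. This matters for regret, since small assortments may earn little.

\section{Learning and Assortment Optimization}\label{sec_alg}

\subsection{Our Algorithm for Predicting Demand}

For $x\in X_S$, define
\[
\phi_i(S,x)=\big(x_i,\ \psi_i(S)\otimes(1,x)\big).
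\]
By Lemma \ref{lem_balance}(a) and Theorem \ref{thm_linear}, the vectors $\phi_i(S,\pi(S))$ are all nearly orthogonal to one unknown vector. To predict $\pi(S)$, we look for an $x$ whose features are close to the span of the features already observed. Any such $x$ nearly satisfies the true equations, so it is close to $\pi(S)$. If there is none, we \emph{test} $S$ by offering it to a batch of customers. Algorithm \ref{alg_main} gives the details.

\begin{algorithm}[ht]
\caption{Demand prediction for the Generalized Markov chain model}\label{alg_main}
\begin{algorithmic}
\Procedure{PredictDemand}{$n,\delta,\epsilon,\xi$}
\State Choose $\eta$ and the batch size $m$ as in Section \ref{pf_main}
\State Construct $\psi_1,\dots,\psi_n$ by Theorem \ref{thm_linear}, with failure probability $\xi/2$
\State Set $\tau=(\eta\delta/(2n))^2$ and $\Lambda_i=\tau I$ for all $i\in N$
\For{each submitted assortment $S$}
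\State Find $x\in X_S$ minimizing $\Phi(x)=\sum_i\phi_i(S,x)^\top\Lambda_i^{-1}\phi_i(S,x)$
\If{$\Phi(x)>1$}
\State Offer $S$ to $m$ customers and replace $x$ by their purchase frequencies
\State Add $\phi_i(S,x)\phi_i(S,x)^\top$ to $\Lambda_i$ for all $i\in N$
\EndIf
\State \textbf{output} $\hat\pi(S)=x$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The protocol of either predicting or asking for data is that of \cite{KWIK}, and we count tests by the determinant argument used for linear bandits \cite{APS}. Recovering a function by minimizing an inverse moment form appears in \cite{MPWHL}.

\begin{theorem}\label{thm_main}
Let $\epsilon,\xi\in(0,1/2]$. Consider any Generalized Markov chain model with $\rho_{i0}\ge\delta$ for all $i$, and any sequence of submitted assortments, which may be infinite and chosen adaptively. With probability at least $1-\xi$, every output of Algorithm \ref{alg_main} satisfies
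\[
\|\hat\pi(S)-\pi(S)\|_1\le\epsilon .
\]
The algorithm shows assortments of at most three products to $\tilde O(\poly(n,1/\delta)/\epsilon)$ customers. After that it makes $\tilde O(\poly(n))$ tests, each with $\tilde O(\poly(n)/(\delta\epsilon)^2)$ customers. The setup and each prediction take time $\poly(n,1/\delta,1/\epsilon,\log(1/\xi))$.
\end{theorem}

The proof is in Section \ref{pf_main}.

\begin{corollary}\label{cor_uniform}
Each of the following can be done with $\tilde O(\poly(n,1/\delta)/\epsilon^2)$ customers, with probability at least $1-\xi$.
\begin{enumerate}[(a)]
\item Estimate $\pi(S)$ within $\epsilon$ for all $S\subseteq N$. This yields an assortment within $2\epsilon$ of optimal for every price vector and every family $\mathcal F$.
\item Given samples from any distribution on assortments, construct in polynomial time a predictor that is within $\epsilon$ on a set of probability at least $1-\epsilon$ and abstains elsewhere.
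\end{enumerate}
\end{corollary}

\begin{proof}
For (a), submit all assortments. For (b), run the algorithm with failure probability $\xi/2$, and let $H$ be the bound on the number of tests. Submit samples until $\lceil\epsilon^{-1}\ln(2(H+1)/\xi)\rceil$ in a row need no test. Then freeze the matrices $\Lambda_i$, and abstain whenever a test would be needed. The matrices pass through at most $H+1$ states. A state that tests with probability above $\epsilon$ is frozen with probability at most $\xi/(2(H+1))$. The proof of Theorem \ref{thm_main} shows that, on its good event, every assortment needing no test is predicted within $\epsilon$.
\end{proof}

\subsection{Regret}

The regret of a policy that offers $S_1,\dots,S_T\in\mathcal F$ to $T\ge2$ successive customers is $T\max_{S\in\mathcal F}R(S)-\mathbb E\sum_tR(S_t)$.

\begin{theorem}\label{thm_regret}
Suppose that $\mathcal F$ contains all nonempty assortments of at most three products. There is a policy whose regret is $\tilde O(\poly(n,1/\delta)\sqrt T)$ under every Generalized Markov chain model with $\rho_{i0}\ge\delta$ for all $i$.
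\end{theorem}

\begin{proof}
Let $\mathcal A_1=\mathcal F$. In phase $k=1,\dots,\lceil\frac12\log_2T\rceil$, run a new copy of Algorithm \ref{alg_main} with $\epsilon_k=2^{-k}$ and $\xi=T^{-2}$, and submit every member of $\mathcal A_k$. Let $\mathcal A_{k+1}$ consist of the members whose predicted revenue is within $2\epsilon_k$ of the largest prediction. After the last phase, offer any surviving assortment. Stop as soon as $T$ customers have been served.

The event that some phase fails contributes $O(1)$ to the regret. Otherwise an optimal assortment always survives, and every member of $\mathcal A_k$ is within $8\epsilon_k$ of optimal. In phase $k$, the small assortments go to $\tilde O(\poly(n,1/\delta)/\epsilon_k)$ customers at a loss of at most $1$ each. The tests use $\tilde O(\poly(n,1/\delta)/\epsilon_k^2)$ customers at a loss of at most $8\epsilon_k$ each. Now $\sum_k1/\epsilon_k=O(\sqrt T)$, and the customers after the last phase contribute at most $4\sqrt T$.
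\end{proof}

The rates $\epsilon^{-2}$ and $\sqrt T$ cannot be improved. When $\alpha=0$ and $\rho_{i0}=1$ we have $\pi(i,S)=\lambda_i$ for $i\in S$. The two problems then include estimating the bias of a coin and choosing the best three of four products, to which the usual two-point lower bounds apply.

\section{Lower Bounds}\label{sec_lower}

Say that an algorithm \emph{learns} a class of models if, for each model in the class, with probability at least $1/2$ it estimates every $\pi(S)$ within $1/8$. The bounds below allow adaptive experiments and unlimited computation.

\begin{theorem}\label{thm_lower}
Let $n=2k+1$ with $k$ sufficiently large.
\begin{enumerate}[(a)]
\item Let $\alpha=2k$ and $\delta=e^{-k/2}$. Learning the models whose transition matrix has rank two and satisfies $\rho_{i0}\ge\delta$ requires $\Omega(\delta^{-1/16})=e^{\Omega(n)}$ customers.
\item Let $\alpha=k^2$ and $\delta=k^{-2}$, and let $\mathcal F$ consist of the assortments with more than $k$ products. For $T\le2^k/12$, every policy has regret at least $T/5$ on some instance with $\rho_{i0}\ge\delta$.
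\item There is a known continuous nonincreasing function $g:[0,1]\to[0,1]$, depending on $n$, such that learning the models with $\mu(i,S)=\mathbf 1_{i\in S}\,g(\sum_{j\in S_+}\rho_{ij})$ and $\rho_{i0}\ge1/2$ requires $\Omega(2^k)$ customers.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf_lower}. The exponential function was chosen in \cite{GGS} for parsimony. Part (c) shows that the choice also matters for learning.

\section{Conclusion}\label{sec_concl}

Choice overload of the kind proposed in \cite{GGS} can be learned from sales at the parametric rate, and optimized with $\sqrt T$ regret, for an arbitrary pattern of substitution. The reason is that small assortments leave only a low-dimensional ambiguity between overload and substitution.

Three questions remain. The first is the true dependence on $n$. The second is whether assortments of bounded size are enough on their own, without the later tests. The third is whether the exit condition, which is needed for prediction, is also needed to find a good assortment.

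\section{Proofs of the Lemmas and Theorems}\label{sec_proofs}

\subsection{Proof of Lemma \ref{lem_balance}}\label{pf_balance}

(a) Each visit to $i$ ends in a purchase with probability $\mu(i,S)$, which gives the first identity. For the second, let the walk continue under $\rho$ after a purchase. The whole walk visits $i$ an expected $z_i$ times, and the part after a purchase of $k$ accounts for an expected $K_{ki}$ visits.

(b) Use the same walk for $S$ and for $\{i\}$, and decide whether to stop using the same uniform random variables. Since $\mu(i,S)\le a_i$, a customer who buys $i$ under $S$ also buys it under $\{i\}$. The identity is (a) for $S=\{i\}$, and $1+K_{ii}\le1/\delta$.

(c) Consider the walk with nothing offered. Let $h_0$ be the probability that it reaches $i$ before $j$, and $h_1$ the probability that it reaches $j$ before $i$. Starting from $j$, let $r\le1-\delta$ be the probability of returning to $j$ before reaching $i$, and $r'$ that of reaching $i$ before returning to $j$. The walk reaches $i$ with probability $h=h_0+h_1r'/(1-r)$, and $z_i\le h/\delta$. When $\{i,j\}$ is offered, a visit to $j$ is survived with probability at least $\omega$. So $i$ is reached with probability at least $h_0+\omega h_1r'\ge\omega\delta h\ge\omega\delta^2z_i$.

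(d) The upper bound follows from the row sums of $I+K$. For the lower bound, first let $D_0$ be diagonal with entries in $[0,1]$. Since $(I-P)(I+KD_0)=I-P(I-D_0)$, we have
\[
(I+KD_0)^{-1}=I-\Pi,\qquad \Pi=\big(I-P(I-D_0)\big)^{-1}PD_0 .
\]
The entry $\Pi_{jk}$ is the probability that a walk leaving $j$, with stopping probabilities $D_0$ from then on, stops at $k$. Hence $\Pi$ is substochastic and $\|u\|_1\le2\|u(I+KD_0)\|_1$. Now take $D_0$ entrywise within $\delta/4$ of $D$. Then $\|uK(D-D_0)\|_1\le\|u\|_1/4$, so $\|u\|_1\le2\|u(I+KD)\|_1+\|u\|_1/2$. \qed

\subsection{Proof of Lemma \ref{lem_bilinear}}\label{pf_bilinear}

Let $s_{jk}(t)=e_{jk}t+u_{kj}$. This is the coefficient of $y_k$ in $F_{jk}$ when $y_j=t$, and $|s_{jk}|\le2$ on $[0,1]$. Expanding the product gives
\begin{equation}\label{eq_slopes}
s_{jk}(y_j)s_{kj}(y_k)=e_{jk}F_{jk}(b,y_j,y_k)+\Delta_{jk}(b),
\end{equation}
where $\Delta_{jk}(b)=u_{jk}u_{kj}-e_{jk}(c_{jk}+d_{jk}b)$.

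\head{Reference vectors.} Call a pair \emph{flat} at $b$ if $|\Delta_{jk}(b)|\le2\theta^2$. Let $I_{jk}$ be the interval $\{t\in[0,1]:|s_{jk}(t)|\le2\theta\}$. A \emph{reference} at $b$ is a vector $y^0\in[0,1]^J$ such that $y^0_j\in I_{jk}$ or $y^0_k\in I_{kj}$ for every flat pair.

Finding a reference is an instance of 2-SAT. Take Boolean variables $Z_{jk}$, a clause $Z_{jk}\vee Z_{kj}$ for each flat pair, and a clause $\neg Z_{jk}\vee\neg Z_{jl}$ whenever $I_{jk}\cap I_{jl}=\emptyset$, allowing $k=l$. Intervals that meet pairwise have a common point, so this formula is satisfiable exactly when a reference exists. We fix a deterministic polynomial time method for finding one. Its output depends on $b$ only through the set of flat pairs.

\head{The list.} Let $\Gamma$ be the set of multiples of $\theta^3/(M+4)$ in $[0,1]$. For each $r\in J$ and $b,t\in\Gamma$ such that a reference exists at $b$, compute the reference $y^0$ and list the following vector $\tilde y$.
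\begin{enumerate}
\item Set $\tilde y_r=t$.
\item For each $k\ne r$ with $|s_{rk}(t)|\ge\theta$, define $\tilde y_k$ by $F_{rk}(b,t,\tilde y_k)=0$.
\item For each remaining $l$, look for an index $k$ treated in step 2 with $|s_{kl}(\tilde y_k)|\ge\theta/2$. If there is one, take the least and define $\tilde y_l$ by $F_{kl}(b,\tilde y_k,\tilde y_l)=0$.
\item For each remaining $l$, set $\tilde y_l=y^0_l$.
\end{enumerate}

\head{Proof of (a).} Round $b$ and the coordinates of $y$ down to $\Gamma$, keeping their names. Now $|F_{jk}|\le2\theta^3$ at $(b,y)$, and it suffices to approximate the rounded $y$ within $9\theta$. For a flat pair, \eqref{eq_slopes} gives $|s_{jk}(y_j)s_{kj}(y_k)|\le4\theta^2$. So $y$ is itself a reference, and our method returns some reference $y^0$.

Let $E=\{j:|y_j-y_j^0|>4\theta\}$, and write $j\to k$ if $|s_{jk}(y_j)|\ge\theta$. We claim that any two members $j,k$ of $E$ satisfy $j\to k$ or $k\to j$. Suppose that neither holds. By \eqref{eq_slopes}, $|\Delta_{jk}(b)|\le\theta^2+2\theta^3$, so the pair is flat. By symmetry we may assume that $y_j^0\in I_{jk}$. Moreover $|e_{jk}|\ge3/4$. Otherwise one of $|u_{jk}|,|u_{kj}|$ would equal $1$, and the corresponding function $s$ would exceed $1/4$ in absolute value on $[0,1]$. Therefore
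\[
|y_j-y_j^0|=\frac{|s_{jk}(y_j)-s_{jk}(y_j^0)|}{|e_{jk}|}\le4\theta,
\]
which contradicts $j\in E$.

If $E$ is empty, let $r\in J$ be arbitrary. Otherwise let $r\in E$ have the most out-neighbors in $E$. Then $r$ reaches every other $l\in E$ in at most two steps. Indeed, if it did not, the claim would give arcs from $l$ to $r$ and to all out-neighbors of $r$ in $E$, contradicting the choice of $r$. This is Landau's argument.

Consider the vector listed for $(r,b,y_r)$. An index $k$ treated in step 2 has $|\tilde y_k-y_k|\le2\theta^3/\theta=2\theta^2$. If $l$ is treated in step 3 using $k$, then $|F_{kl}(b,\tilde y_k,y_l)|\le2\theta^3+4\theta^2$, and so
\[
|\tilde y_l-y_l|\le\frac{2\theta^3+4\theta^2}{\theta/2}\le9\theta .
\]
If $r\to k\to l$, then $|s_{kl}(\tilde y_k)|\ge\theta-2\theta^2\ge\theta/2$. Hence every member of $E$ is treated in steps 1 to 3, and step 4 makes an error of at most $4\theta$.

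\head{Proof of (b).} Fix $r$, and regard $b$ and $t$ as variables. Step 2 produces ratios of affine functions of $(b,t)$, and step 3 produces ratios of polynomials of degree at most $2$. The denominators do not vanish where they are used. The flatness conditions and the conditions in steps 2 and 3 all have the form $|A|\ge|A'|$ with $A,A'$ affine in $(b,t)$. Each is decided by the signs of $A+A'$ and $A-A'$. These $O(n^2)$ affine functions have $O(n^4)$ sign patterns on the plane. Within one pattern, the reference and the formula for each coordinate are fixed. We group the list by $r$ and the pattern. \qed

\subsection{Proof of Theorem \ref{thm_linear}}\label{pf_linear}

Let $\gamma_0$ be the largest integer power of $2$ below $c_0\delta^4/n$, and let $\nu=c_1\eta\gamma_0^{24}$. Here $c_0$ and $c_1$ are small absolute constants. Offer each assortment of at most three products to $\lceil2\nu^{-1}\ln(2n^3/\xi)\rceil$ customers. There are at most $n^3$ purchase probabilities to estimate. By Bernstein's inequality, with probability at least $1-\xi$ each of them, say $x$, and its empirical frequency $\hat x$ satisfy
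\begin{equation}\label{eq_bern}
|\hat x-x|\le\sqrt{x\nu}+\nu\le x/4+2\nu .
\end{equation}
The construction below uses only the data. All claims about its accuracy assume \eqref{eq_bern}. Fix $i$ and use the notation of Section \ref{sec_three}.

\head{Step 1: the scale of the product.} If $\hat\beta<2\nu\gamma_0^{-24}$, set $\psi_i=0$. In this case $\beta=O(\nu\gamma_0^{-24})\le\eta$, so $\tilde Q_i=0$ satisfies (b).

Otherwise let $\gamma\le\gamma_0$ be the smallest integer power of $2$ with $\gamma^{24}\hat\beta\ge2\nu$, and put $\sigma=\gamma^{12}$. By \eqref{eq_bern}, $\hat\beta/2\le\beta\le2\hat\beta$. Hence $\nu\le\sigma^2\beta$, and
\begin{equation}\label{eq_scale}
\beta\gamma^{24}=O(\nu),\qquad |\hat x-x|\le2\sigma\max(x,\beta)
\end{equation}
for each estimated probability $x$. In Steps 2 and 3 we construct a list $\mathcal L$ of vectors in $[0,1+1/n]^{N\setminus\{i\}}$ that contains some $\tilde q$ with
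\begin{equation}\label{eq_close}
\|\tilde q-q\|_\infty=O(\gamma/\delta^3)\le\delta/(4n).
\end{equation}
The second inequality holds by the choice of $c_0$. We always put the all-zero and all-one vectors in $\mathcal L$. If $\omega\le\gamma$, the all-one vector satisfies \eqref{eq_close} by \eqref{eq_product}. So in proving \eqref{eq_close} we may assume that $\omega>\gamma$. Lemma \ref{lem_triple} then gives $v_j\ge\delta^2\gamma$ and $t_{jk}\le\bar t$, where $\bar t=1/(\delta^2\gamma)$.

\head{Step 2: estimating the equations.} Let $\hat f_j$ and $\hat f_{jk}$ be the empirical ratios, truncated at $1$. By \eqref{eq_scale} they have error $O(\sigma)$.

The ratio $t_{jk}$ cannot be estimated well when $\kappa_j$ is small, but then $\ell_j$ is small too. Let $\hat t_{jk}$ minimize $|t\hat\kappa_j-\hat\kappa_{jk}|$ over $t\in[0,\bar t\,]$. On this interval, $t\hat\kappa_j-\hat\kappa_{jk}$ differs from $(t-t_{jk})\kappa_j$ by at most $4\bar t\sigma\max(\kappa_j,\beta)$. So $|\hat t_{jk}-t_{jk}|\kappa_j$ is at most twice that amount, and the bound on $\ell_j$ in Lemma \ref{lem_triple} gives
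\begin{equation}\label{eq_t}
|\hat t_{jk}-t_{jk}|\,\ell_j\le8\bar t\sigma/\delta .
\end{equation}
Define polynomials in the variables $(B,v)$ by $\hat\ell_j=1+B(1-\hat f_j)-v_j$ and
\[
\hat F_{jk}=\hat f_{jk}v_jv_k-\hat f_j\hat f_k\big[1+B(1-\hat f_{jk})-\hat t_{jk}\hat\ell_j-\hat t_{kj}\hat\ell_k\big].
\]
At the true $(B,v)$ we have $|\hat\ell_j|\le1/\delta$ and $|\hat\ell_j-\ell_j|=O(\sigma/\delta)$. Comparing with \eqref{eq_triple} and using \eqref{eq_t}, we get at that point
\begin{equation}\label{eq_resid}
|\hat F_{jk}|=O(\sigma/\delta^2+\bar t\sigma/\delta)=O(\gamma^{11}/\delta^3).
\end{equation}

\head{Step 3: solving the equations.} Let $J=\{j\ne i:\hat f_j\ge\gamma^2\}$. For $j\notin J$ we have $q_j=f_j/v_j\le2\gamma/\delta^2$. In particular, the zero vector satisfies \eqref{eq_close} if $J$ is empty.

For distinct $j,k\in J$, let $m_{jk}$ be the largest of $\hat f_{jk}$, $\hat f_j\hat f_k\hat t_{jk}$ and $\hat f_j\hat f_k\hat t_{kj}$. Up to sign, these are the coefficients of $v_jv_k$, $v_j$ and $v_k$ in $\hat F_{jk}$. At the true $(B,v)$,
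\[
\gamma^4\le\hat f_j\hat f_k\big(1+B(1-\hat f_{jk})\big)\le|\hat F_{jk}|+m_{jk}\big(v_jv_k+|\hat\ell_j|+|\hat\ell_k|\big)\le|\hat F_{jk}|+3m_{jk}/\delta^2 .
\]
By \eqref{eq_resid}, it follows that $m_{jk}\ge\gamma^4\delta^2/4$. If the data violate this inequality for some pair, or if $J$ is empty, we add nothing more to $\mathcal L$.

Otherwise substitute $B=b/\delta$ and $v=y/\delta$, so that the true point lies in the unit cube. Divide each $\hat F_{jk}$ by the largest absolute value among its coefficients of $y_jy_k$, $y_j$ and $y_k$, which is at least $\gamma^4\delta/4$. The coefficient of $b$ is then at most $12/(\gamma^5\delta^4)\le\gamma^{-6}$ in absolute value. The value at the true point is $O(\gamma^7/\delta^4)\le\gamma^6$ in absolute value. Apply Lemma \ref{lem_bilinear} with $\theta=\gamma^2$ and $M=\gamma^{-6}$. For each listed $\tilde y$ with positive coordinates, set
\[
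\tilde q_j=\delta\hat f_j/\tilde y_j\quad(j\in J),\qquad \tilde q_j=0\quad(j\notin J),
\]
and add $\tilde q$ to $\mathcal L$ if its coordinates are at most $1+1/n$.

The true $y$ has $y_j\ge\delta^3\gamma$ and $q_j=\delta f_j/y_j\le1$. Some listed $\tilde y$ is within $10\gamma^2$ of it, which is a relative error of at most $10\gamma/\delta^3$ in each coordinate. The corresponding $\tilde q$ has error $O(\gamma/\delta^3+\sigma/(\delta^2\gamma))$. So it satisfies \eqref{eq_close} and is added to $\mathcal L$.

\head{Step 4: the features.} The map $\psi_i$ has one coordinate for each $\tilde q\in\mathcal L$ and each $A\subseteq N\setminus\{i\}$ with $|A|\le23$, namely
\[
\psi_{\tilde q,A}(S)=\mathbf 1_{A\cup\{i\}\subseteq S}\prod_{j\in S\setminus(A\cup\{i\})}\tilde q_j\ \in[0,3].
\]
Since $\gamma^{24}\ge2\nu$, the number of coordinates is at most $(n/(\delta\eta))^{O(1)}$. We pad with zeros to a common length $L$.

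For (b), take $\tilde q$ as in \eqref{eq_close} and let $d=q-\tilde q$, so that $\|d\|_1\le\delta/4$. For $S\ni i$,
\[
Q_i(S)=\sum_{A\subseteq S\setminus\{i\}}\ \prod_{j\in A}d_j\prod_{j\in S\setminus(A\cup\{i\})}\tilde q_j .
\]
Let $\tilde Q_i(S)$ be the sum of the terms with $|A|\le23$. It is a combination of coordinates of $\psi_i(S)$, with coefficients that do not depend on $S$ and have total absolute value at most $e^{\|d\|_1}\le2$. The other terms sum to at most $3\sum_{k\ge24}\|d\|_1^k/k!\le\|d\|_1^{24}\le\delta/4$ in absolute value. By \eqref{eq_scale} and \eqref{eq_close},
\[
\beta\|d\|_1^{24}=O\big(\nu(n/\delta^3)^{24}\big)\le\eta .
\]

For (a), fix $A$ and a group from Lemma \ref{lem_bilinear}(b). The two constant vectors in $\mathcal L$ count as two more groups. Within the group, $\tilde q_j=U'_j(b,t)/W'_j(b,t)$ for fixed polynomials of degree at most $2$, with nonzero denominators. Therefore
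\[
\psi_{\tilde q,A}(S)=\frac{G_S(b,t)}{\prod_{j\ne i}W'_j(b,t)},
\]
where $G_S$ is a polynomial of degree at most $2n$ that is the same for all members of the group. As a function of $S$, the left side is thus a linear combination of the $O(n^2)$ coefficients of $G_S$. There are $O(n^5)$ groups and $O(n^{23})$ sets $A$, so the matrix with columns $\psi_i(S)$ has rank $O(n^{30})$. \qed

\subsection{Proof of Theorem \ref{thm_main}}\label{pf_main}

Let $\eta$ be the largest integer power of $2$ below $c\,\epsilon\delta/(n^{17}\log(n/(\delta\epsilon)))$, where $c$ is a small absolute constant.

\head{Number of tests.} For each $i$, the vectors $\phi_i(S,x)$ lie in a space of dimension at most $d=O(n^{31})$ and have squared norm at most $19L$. When $S$ is tested, $\Phi>1$ on all of $X_S$, and in particular at the vector $x$ of observed frequencies. The update multiplies $\prod_i\det\Lambda_i$ by
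\[
\prod_i\big(1+\phi_i(S,x)^\top\Lambda_i^{-1}\phi_i(S,x)\big)\ge1+\Phi(x)>2 .
\]
After $h$ tests, each $\Lambda_i/\tau$ has at most $d$ eigenvalues different from $1$, and they are at most $1+19Lh/\tau$. So $2^h\le(1+19Lh/\tau)^{nd}$. Whatever the data are, the number of tests is therefore at most some $H=O(n^{32}\log(n/(\delta\eta)))$, and we take $H\ge n$.

The frequencies in a batch of $m$ customers have expected $\ell_1$ error at most $\sqrt{n/m}$. By the bounded differences inequality, we can choose $m=O((n+\log(H/\xi))/\eta^2)$ so that the error exceeds $\eta$ with probability at most $\xi/(2H)$, conditionally on the past. With probability at least $1-\xi$, all tests then have error at most $\eta$ and Theorem \ref{thm_linear}(b) holds. We assume this from now on.

\head{Accuracy.} Let $D_S$ be the diagonal matrix with entries $a_i\tilde Q_i(S)$ for $i\in S$ and $0$ elsewhere. For $x\in X_S$ put
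\[
r(S,x)=(z-xK)D_S-x .
\]
Its coordinates are $r_i(S,x)=\langle w_i,\phi_i(S,x)\rangle$, where
\[
w_i=\big(-1,\ \chi_i\otimes a_i(z_i,-K_{1i},\dots,-K_{ni})\big),\qquad \|w_i\|_2\le1+\frac{2\sqrt{n+1}}\delta\le\frac{2n}\delta .
\]
For $i\notin S$ we have $r_i(S,x)=0$. For $i\in S$, parts (a) and (b) of Lemma \ref{lem_balance} give
\begin{equation}\label{eq_true}
|r_i(S,\pi(S))|=a_iz_i(S)\,|\tilde Q_i(S)-Q_i(S)|\le\eta/\delta .
\end{equation}
Also,
\begin{equation}\label{eq_diff}
r(S,x)-r(S,\pi(S))=(\pi(S)-x)(I+KD_S).
\end{equation}
By the upper bound in Lemma \ref{lem_balance}(d), the frequencies $x$ observed in any test satisfy $|r_i(S,x)|\le3\eta/\delta$. Hence, at all times,
\[
w_i^\top\Lambda_iw_i\le\tau\|w_i\|_2^2+9H\eta^2/\delta^2\le10H\eta^2/\delta^2 .
\]
Now let $S$ be any assortment and let $x\in X_S$ satisfy $\Phi(x)\le1$. By Cauchy--Schwarz,
\[
\|r(S,x)\|_1\le\Big(\sum_iw_i^\top\Lambda_iw_i\Big)^{1/2}\Phi(x)^{1/2}\le\sqrt{10nH}\,\eta/\delta .
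\]
Combining \eqref{eq_true}, \eqref{eq_diff} and the lower bound in Lemma \ref{lem_balance}(d),
\[
\|x-\pi(S)\|_1\le4\big(\sqrt{10nH}+n\big)\eta/\delta\le17\sqrt{nH}\,\eta/\delta\le\epsilon
\]
when $c$ is small enough. The output after a test has error at most $\eta\le\epsilon$.

\head{Customers and running time.} The small assortments use $\tilde O(n^{44}\delta^{-97}/\epsilon)$ customers. There are $\tilde O(n^{32})$ tests, each with $\tilde O(n^{35}/(\delta\epsilon)^2)$ customers. Since $\phi_i(S,x)$ is affine in $x$, minimizing $\Phi$ is a convex quadratic program with rational data of polynomial size, which can be solved exactly in polynomial time. \qed

\subsection{Proof of Theorem \ref{thm_lower}}\label{pf_lower}

In all three parts there are $2k$ ordinary products and a special product $\star$. The model depends on a uniformly random set $U$ of $k$ ordinary products. Let $V$ be the set of the other $k$, and let $S_U=U\cup\{\star\}$.

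We use one observation. Suppose that for each allowed $S$ there is a distribution $\pi^\circ(S)$ of outcomes, not depending on $U$, whose total variation distance from the true distribution has mean at most $\zeta$ over $U$. Run an algorithm on $T$ customers who follow $\pi^\circ$. This run is independent of $U$. Coupling one customer at a time, it can be made to agree with the true run except with probability $T\zeta$.

\head{Part (a).} The arrival distribution and the row of each ordinary product put mass $\delta$ on $0$, mass $\delta$ on $\star$, and mass $(1-2\delta)/(2k)$ on each ordinary product. The row of $\star$ puts mass $\delta$ on $0$ and mass $(1-\delta)/k$ on each member of $V$. The transition matrix has rank two.

Fix $S$. Let $s$ and $s_V$ be the fractions of the ordinary products and of $V$ that belong to $S$. If $s=0$, the outcome does not depend on $U$. So let $s\ge1/(2k)$. The offered ordinary products have a common stopping probability $\mu\ge e^{-\alpha(s+2\delta)}$, which does not depend on $U$. The stopping probability of $\star$ is $\mu_\star\le e^{-\alpha s_V}$.

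The walk starts afresh each time it leaves an ordinary product, so it splits into independent, identically distributed rounds. The outcome is that of one round, conditioned on ending the walk. A round ends the walk without visiting $\star$, or after visiting $\star$, with respective probabilities
\[
\nu_1=\delta+(1-2\delta)s\mu,\qquad \nu_2\le\delta(\mu_\star+\delta+s_V\mu).
\]
Let $\pi^\circ(S)$ be the distribution of the outcome in the first case. It does not depend on $U$, it never selects $\star$, and it is within $\nu_2/\nu_1$ of the true distribution. If $s_V\ge s-1/8$, then, using $s_V\le2s$,
\[
\nu_2/\nu_1\le5\delta+4k\delta\,\mu_\star/\mu=O(ke^{-k/4}).
\]
By Hoeffding's inequality for sampling without replacement \cite{Hoe}, the event $s_V<s-1/8$ has probability at most $e^{-k/32}$. So we may take $\zeta=O(e^{-k/32})$.

For $S=S_U$ we have $\mu_\star=e^{-\alpha\delta}=1-o(1)$ and $\mu\le\delta^2$, and hence $\pi(\star,S_U)=1/2+o(1)$. A fixed table of estimates that is accurate for some $U'$ must give $\star$ probability at least $1/4$ under $S_{U'}$. By the previous paragraph applied to $S=S_{U'}$, it is then accurate for at most a fraction $e^{-k/32}$ of the sets $U$. An algorithm using $T$ customers therefore succeeds with probability $O((T+1)e^{-k/32})$, and $e^{k/32}=\delta^{-1/16}$.

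\head{Part (b).} All customers arrive at $\star$, whose row has the same form as in part (a). Each ordinary product has $\rho_{j0}=1$ and price $0$, and $p_\star=1$. Then $R(S_U)=1/e$. Every other feasible assortment either omits $\star$ or contains a member of $V$. It sells $\star$ with probability at most $e^{-k}$, and an ordinary product with probability at most $e^{-k^2}$. Let $\pi^\circ$ be the distribution with no purchase. Since $\binom{2k}k\ge2^k$, we may take $\zeta=3\cdot2^{-k}$. The probability that $S_U$ is ever offered is at most $T\zeta+T2^{-k}\le1/3$. The regret, averaged over $U$, is thus at least $\frac23T(1/e-e^{-k})\ge T/5$.

\head{Part (c).} Again all customers arrive at $\star$, and ordinary products have $\rho_{j0}=1$. Let $\Delta=1/(2k(2k+1))$. Set $\rho_{\star0}=1/2$, $\rho_{\star j}=k\Delta$ for $j\in U$, and $\rho_{\star j}=(k+1)\Delta$ for $j\in V$. Let $g$ equal $1$ up to $1/2+k^2\Delta$, equal $0$ from $1/2+(k^2+1)\Delta$ on, and be linear in between. Ordinary products never sell. If $\star$ is offered, it sells with probability $1$ when $S$ has fewer than $k$ ordinary products or $S=S_U$, and with probability $0$ otherwise. So we may take $\zeta=1/\binom{2k}k$. A fixed table is accurate for at most one $U$, and the probability of success is at most $(T+1)/\binom{2k}k$. \qed

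\section{Bibliography}
\begingroup
\renewcommand{\section}[2]{}
\small
\endgroup

\end{document}
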